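# An Elementary Proof and a Correction of a Multiplier Rule for Approximate Optimization in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Dutta (2005) concerns locally Lipschitz programs on an Asplund space with objective bounded below. It asserts that an almost-ε-minimum satisfying a multiplier rule exists within distance $\sqrt\varepsilon$ of any ε-minimum. We show that this distance estimate is false, both in $c_0$ and in the Euclidean plane. Under the original hypotheses we prove all the other assertions, together with a sharp substitute for the estimate. We recover the original estimate under additional assumptions, for example in finite dimensions when the optimality gap is strictly less than ε. The proof uses only Ekeland's principle, one-variable calculus and the definition of an Asplund space.

**Key Words:** Approximate optimization, multiplier rule, limiting subdifferential, Asplund space.

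**AMS subject classification:** 90C46, 49J52.

## 1 Approximate Multipliers: Basic Motivation

A minimizer need not have a Lagrange multiplier. Consider the problem
$$\min\ (x-1)^2\quad\text{subject to}\quad x^2\le 0 .$$
Its solution $x=0$ has none. However, the Lagrangian is stationary at the nearly feasible point $x=t$, for small $t>0$, with multiplier $(1-t)/t$. It is natural to ask how generally a small loss of feasibility restores the multiplier rule.

We study this question for the problem
$$\min f(x)\quad\text{subject to}\quad x\in S, \tag{MP}$$
in a real Banach space $X$, mainly when
$$S=\{x\in X: g_i(x)\le0,\ i=1,\dots,m,\quad h_j(x)=0,\ j=1,\dots,r\}. \tag{1.1}$$
The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$, and products of spaces carry the sum norm. Elements of $X^*$ are also treated as functions on $X$. We write $t^+=\max\{t,0\}$, and $\delta_S$ is the indicator function of $S$. The remaining terms are defined in Section 2.

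The main result of Dutta (2005), Theorem 3.2 of that paper, is the following assertion.

**Statement (D).** *Suppose that $X$ is Asplund, that $f,g_i,h_j$ are locally Lipschitz, and that $f$ is bounded below on $X$. If $\varepsilon>0$ and $x_0$ is an ε-minimum of* (MP) *with feasible set* (1.1)*, then some almost-ε-minimum $x^*$ and some $\lambda_i\ge0$, $\mu_j\in\mathbb R$ satisfy*
$$0\in\partial_Lf(x^*)+\sum_{i=1}^m\partial_L(\lambda_ig_i)(x^*)+\sum_{j=1}^r\partial_L(\mu_jh_j)(x^*)+\sqrt\varepsilon\,B^* \tag{1.2}$$
*and*
$$\|x^*-x_0\|\le\sqrt\varepsilon. \tag{1.3}$$

**Statement (D) is false, so it cannot be proved as printed.** The published argument does not derive (1.3), and Section 4 gives two counterexamples. Our aim is an elementary proof of (D), under the same hypotheses, with (1.3) replaced by
$$\sqrt\varepsilon\,\|x^*-x_0\|\le f(x_0)-f(x^*). \tag{1.4}$$
This inequality implies (1.3) unless $f(x^*)<\inf_S f$.

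Section 2 contains the definitions and proves the nonsmooth calculus that we need. Section 3 treats a general closed set $S$ and then the set (1.1), and gives conditions under which (D) holds exactly as stated. Section 4 contains the counterexamples and shows that the constant in (1.4) is best possible.

Almost-ε-minima, and the idea of finding them by applying Ekeland's principle to a quadratic penalty, are due to Loridan (1982), who used the Clarke subdifferential. Other conditions for approximate minima were obtained by Hamel (2001) and Mordukhovich and Wang (2002). Dutta (2005) combined Loridan's penalty with the sum and chain rules of Mordukhovich and Shao (1996). Those rules rest on the fuzzy calculus of Fabian (1989), which uses smooth renorming, the Borwein–Preiss principle and separable reduction; see Cúth and Fabian (2015) for a simplified reduction. We keep Loridan's penalty. A scalar inequality replaces the chain rule, and we prove the required sum rule directly, with none of these three tools.

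## 2 Basic Definitions and Results

**Definition 2.1.** A point $x_0\in S$ is an *ε-minimum* of (MP) if $f(x_0)\le\inf_Sf+\varepsilon$. For $S$ as in (1.1) and $\tau>0$, put
$$S_\tau=\{x\in X: g_i(x)\le\tau,\ |h_j(x)|\le\tau\ \text{ for all } i,j\}.$$
An *almost-ε-minimum* is a point $x^*\in S_\varepsilon$ with $f(x^*)\le\inf_Sf+\varepsilon$.

**Definition 2.2** (Mordukhovich and Shao (1996))**.** For a closed set $C$, a point $x\in C$ and $\eta\ge0$, let
$$N^F_\eta(C,x)=\Big\{p:\ \limsup_{y\to x,\ y\in C}\frac{\langle p,y-x\rangle}{\|y-x\|}\le\eta\Big\}.$$
The *limiting normal cone* $N_L(C,\bar x)$ consists of the weak-star limits of sequences $p_k\in N^F_{\eta_k}(C,x_k)$ with $x_k\to\bar x$ in $C$ and $\eta_k\to0$. The *limiting subdifferential* is
$$\partial_L\varphi(\bar x)=\{p:\ (p,-1)\in N_L(\operatorname{epi}\varphi,(\bar x,\varphi(\bar x)))\}.$$

We shall work with a simpler notion, calmness from below.

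**Definition 2.3.** Let $\sigma\ge0$. A function $\varphi:X\to\mathbb R\cup\{+\infty\}$ is *σ-calm* at $x$ if $\varphi(x)$ is finite and $\varphi(y)\ge\varphi(x)-\sigma\|y-x\|$ for all $y$ near $x$.

If $\varphi-p$ is η-calm at $x$, then $\langle p,y-x\rangle-(t-\varphi(x))\le\eta\|y-x\|$ for $y$ near $x$ and $t\ge\varphi(y)$. Two facts follow at once.

**(A)** If $\varphi$ is $K$-Lipschitz near $x$ and $\varphi-p$ is η-calm at $x$, then $\|p\|\le K+\eta$.

**(B)** Let $\varphi$ be continuous and let $\varphi-p_k$ be $\eta_k$-calm at $x_k$. If $x_k\to\bar x$, $\eta_k\to0$ and $p_k\to p$ weak-star, then $p\in\partial_L\varphi(\bar x)$.

We use the principle of Ekeland (1974) in the following standard form (see Aubin and Ekeland (1984)).

**Theorem 2.1 (Ekeland Variational Principle).** *Let $(D,d)$ be a complete metric space, and let $F:D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Given a starting point $a$ with $F(a)<\infty$ and a slope $\sigma>0$, there is $b\in D$ such that*
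$$F(b)+\sigma d(a,b)\le F(a),\qquad F(b)\le F(x)+\sigma d(x,b)\quad\forall x\in D.$$

The space $X$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set (see Phelps (1993)). This property enters only through the next lemma.

**Lemma 2.1.** *Let $X$ be Asplund.*

*i) Every bounded sequence $(p_k)$ in $X^*$ has a weak-star convergent subsequence.*

*ii) If $V$ is a real Lipschitz function on an open ball $U\subseteq X$ and $\alpha>0$, then there are $u\in U$ and $p\in X^*$ such that $V-p$ is α-calm at $u$.*

*Proof.* i) The function $\theta(v)=\limsup_k\langle p_k,v\rangle$ is continuous and sublinear, so it has a derivative $p$ at some point $e$. Take a subsequence along which $\langle p_k,e\rangle\to\theta(e)$. Along it,
$$\limsup_k\,\langle p_k,v\rangle\le\frac{\theta(e+tv)-\theta(e)}{t}\qquad\forall v\in X,\ t>0.$$
Letting $t\downarrow0$, for both $v$ and $-v$, gives $\langle p_k,v\rangle\to\langle p,v\rangle$.

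ii) Let $\theta(v)$ be the supremum of the one-sided directional derivatives $V'(u;v)$ over those $u\in U$ at which they exist. A Lipschitz function of one variable is differentiable almost everywhere and is the integral of its derivative. Hence $|\theta(v)|\le\operatorname{Lip}(V)\|v\|$ and
$$V(b)-V(a)\le\theta(b-a)\qquad\forall a,b\in U. \tag{2.1}$$
The function $\theta$ is positively homogeneous. It is also subadditive, since (2.1) gives $V(u+tv+tw)-V(u)\le t\theta(v)+t\theta(w)$ for small $t>0$. Thus $\theta$ is continuous and convex, and it has a Fréchet derivative $p$ at some point $e$.

Choose $\rho>0$, and then $u\in U$, such that
$$\theta(e-v)\le\theta(e)-\langle p,v\rangle+\frac{\alpha\rho}2\quad\text{whenever }\|v\|=\rho,\qquad V'(u;e)>\theta(e)-\frac{\alpha\rho}2 .$$
By (2.1), for all small $t>0$, uniformly over $\|v\|=\rho$,
$$V(u+tv)-V(u)\ \ge\ V(u+te)-V(u)-t\theta(e-v)\ \ge\ \langle p,tv\rangle-\alpha\|tv\|.\qquad\square$$

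**Lemma 2.2.** *Let $X$ be Asplund, $\varphi:X\to\mathbb R$ locally Lipschitz, and $\chi:X\to\mathbb R\cup\{+\infty\}$ lower semicontinuous. Suppose that $\varphi+\chi$ is σ-calm at $\bar x$, and let $\eta>0$. Then there are $p\in X^*$ and points $y,z$ within η of $\bar x$ such that $\varphi-p$ is η-calm at $y$ and $\chi+p$ is $(\sigma+\eta)$-calm at $z$.*

*Proof.* We may assume that $\bar x=0$ and $\varphi(0)=\chi(0)=0$. Put $\alpha=\eta/3$. Choose $\rho\in(0,\eta/2]$ and $K>0$ such that $\varphi$ is $K$-Lipschitz on $2\rho B$ and $\varphi+\chi\ge-\sigma\|\cdot\|$ on $\rho B$. For $x,w\in\rho B$, define
$$\Phi(x,w)=\varphi(x+w)+\chi(x)+(\sigma+\alpha)\|x\|,\qquad V(w)=\inf_{x\in\rho B}\Phi(x,w).$$
Then
$$\Phi(x,w)\ge\alpha\|x\|-K\|w\|,\qquad V(w)\le\Phi(0,w)\le K\|w\|. \tag{2.2}$$
So $V$ is finite, and it is Lipschitz because it is an infimum of $K$-Lipschitz functions. By Lemma 2.1 ii), some $V-p$ is α-calm at a point $u$ with $\|u\|<\min\{\rho,\alpha\rho/(2K)\}$. Consequently, for some $s\in(0,\rho-\|u\|)$, the lower semicontinuous function
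$$\begin{aligned}H(x,y)&=\Phi(x,y-x)-\langle p,y-x-u\rangle+\alpha\|y-x-u\|\\&=(\varphi-p)(y)+(\chi+p)(x)+(\sigma+\alpha)\|x\|+\alpha\|y-x-u\|+\langle p,u\rangle\end{aligned}$$
is at least $V(u)$ on the closed set $D=\{(x,y):\|x\|\le\rho,\ \|y-x-u\|\le s\}$.

Choose $x_k\in\rho B$ with $H(x_k,x_k+u)=\Phi(x_k,u)\to V(u)$. By (2.2),
$$\limsup_k\|x_k\|\le 2K\|u\|/\alpha<\rho .$$
Apply Theorem 2.1 to $H$ on $D$ with slope α, starting at $(x_k,x_k+u)$. The resulting point is within $(\Phi(x_k,u)-V(u))/\alpha$ of the starting point, and this bound tends to zero. For large $k$ we therefore obtain an interior point $(z,y)$ of $D$ at which $H$ is α-calm.

Varying only the second argument of $H$ shows that $\varphi-p$ is $2\alpha$-calm at $y$. Varying only the first shows that $\chi+p$ is $(\sigma+3\alpha)$-calm at $z$. Both points lie in $2\rho B\subseteq\eta B$. □

**Lemma 2.3.** *Let $X$ be Asplund, let $\varphi_1,\dots,\varphi_n:X\to\mathbb R$ be locally Lipschitz, and let $\sigma\ge0$. If $\varphi_1+\dots+\varphi_n$ is $(\sigma+\eta)$-calm at $\bar x$ for every $\eta>0$, then*
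$$0\in\partial_L\varphi_1(\bar x)+\dots+\partial_L\varphi_n(\bar x)+\sigma B^*.$$

*Proof.* Fix $\eta>0$ and apply Lemma 2.2 $n$ times, first at $\bar x$ and afterwards at the point $z$ just obtained. At step $i$, take
$$\varphi=\varphi_i,\qquad\chi=p_1+\dots+p_{i-1}+\varphi_{i+1}+\dots+\varphi_n,$$
and call the resulting functional $p_i$. Each $\varphi_i-p_i$ is then η-calm at a point within $n\eta$ of $\bar x$. The linear function $\sum_ip_i$ is $(\sigma+(n+1)\eta)$-calm at some point, so its norm is at most $\sigma+(n+1)\eta$.

Now let $\eta=1/k\to0$. By (A) and Lemma 2.1 i), all the $p_i$ converge weak-star along a subsequence. By (B) their limits belong to the sets $\partial_L\varphi_i(\bar x)$. The sum of the limits has norm at most σ, because the dual norm is weak-star lower semicontinuous. □

**Remark 2.1.** These lemmas are known results, proved here so that no subdifferential calculus is assumed. The statement and method of Lemma 2.1 i) are classical; see Hagler and Sullivan (1980) and Stegall (1981). Part ii) is a one-sided form of a lemma of Fabian and Preiss (1991), and it uses their device of an almost maximal directional derivative; see also Fabian et al. (2006). Calmness of $\varphi-p$ is the local ε-support property of Ekeland and Lebourg (1976). Lemma 2.2 is a fuzzy sum rule, and the link between such rules and dense ε-subdifferentiability goes back to Ioffe (1983) and Fabian (1986). The proofs are short because Definition 2.2 needs only approximate subgradients, so exact Fréchet subgradients never have to be constructed.

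## 3 Optimality Conditions

We begin with a general closed set and recover Theorem 3.1 of Dutta (2005) for $\varepsilon>0$. This result is not needed for the multiplier rule. Let
$$\partial^F_\varepsilon f(x)=\Big\{p:\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle p,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$
The set $\partial^L_\varepsilon f(\bar x)$ consists of the weak-star limits of sequences $p_k\in\partial_\varepsilon^Ff(x_k)$ with $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$.

**Theorem 3.1.** *Let $X$ be Asplund, $f$ locally Lipschitz, $S$ closed and $\varepsilon>0$. For every ε-minimum $x_0$ of* (MP) *there is an ε-minimum $y_0$ with $\|y_0-x_0\|\le1$ and*
$$0\in\partial^L_\varepsilon f(y_0)+N_L(S,y_0).$$
*When $S=X$, it suffices that $f$ be proper, lower semicontinuous and bounded below.*

*Proof.* Theorem 2.1, applied on $S$ with slope ε, gives $y_0\in S$ with
$$f(y_0)+\varepsilon\|y_0-x_0\|\le f(x_0)\le f(y_0)+\varepsilon$$
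such that $f+\varepsilon\|\cdot-y_0\|+\delta_S$ is $0$-calm at $y_0$. Thus $y_0$ is an ε-minimum within distance 1 of $x_0$. If $S=X$, we already have $0\in\partial^F_\varepsilon f(y_0)$.

Otherwise let $0<\eta<\varepsilon$, and use Lemma 2.2 to split off first $f$ and then the norm term. We obtain $p,q\in X^*$ and points $y,z$ within $2\eta$ of $y_0$ such that $f-p$ is η-calm at $y$, the function $\delta_S+p+q$ is $2\eta$-calm at $z$, and $\|q\|\le\varepsilon+\eta$ by (A). Hence
$$p+\frac{\varepsilon-\eta}{\varepsilon+\eta}\,q\in\partial^F_\varepsilon f(y),\qquad-(p+q)\in N^F_{2\eta}(S,z).$$
Let $\eta\to0$ along a sequence and pass to weak-star limits, using (A) and Lemma 2.1 i). □

We now come to the corrected form of Statement (D). Its proof uses Loridan's penalty term
$$Q(x)=\sum_{i=1}^m\big(g_i(x)^+\big)^2+\sum_{j=1}^rh_j(x)^2 .$$

**Theorem 3.2.** *Let $X$ be Asplund and let $S$ be given by* (1.1)*. Suppose that $f,g_i,h_j$ are locally Lipschitz and that $f$ is bounded below on $X$. Let $0<\tau\le\varepsilon$, and let $x_0$ be an ε-minimum of* (MP)*. Then there are an almost-ε-minimum $x^*\in S_\tau$ and multipliers $\lambda_i\ge0$, $\mu_j\in\mathbb R$ satisfying* (1.2) *and* (1.4)*.*

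*Proof.* Choose $c>0$ with $c\tau^2\ge f(x_0)-\inf_Xf$. Apply Theorem 2.1 to $F=f+cQ$ with slope $\sqrt\varepsilon$, starting at $x_0$. Since $Q(x_0)=0$, the resulting point $x^*$ satisfies
$$f(x^*)+cQ(x^*)+\sqrt\varepsilon\,\|x^*-x_0\|\le f(x_0). \tag{3.1}$$
This gives (1.4), as well as $Q(x^*)\le\tau^2$ and $f(x^*)\le\inf_Sf+\varepsilon$. So $x^*$ lies in $S_\tau$ and is an almost-ε-minimum.

Put
$$\lambda_i=2c\,g_i(x^*)^+,\qquad\mu_j=2c\,h_j(x^*),\qquad L=f+\sum_i\lambda_ig_i+\sum_j\mu_jh_j .$$
For real $a,b$ we have $a\le b^++(a-b)$, and hence $(a^+)^2\le(b^++(a-b))^2$. Thus
$$(a^+)^2-(b^+)^2\le2b^+(a-b)+(a-b)^2,\qquad a^2-b^2=2b(a-b)+(a-b)^2 .$$
Apply the first relation to the values of $g_i$ at $x$ and $x^*$, and the second to those of $h_j$. If $K$ is a common Lipschitz constant of the constraints near $x^*$, then for $x$ near $x^*$ we obtain
$$-\sqrt\varepsilon\,\|x-x^*\|\le F(x)-F(x^*)\le L(x)-L(x^*)+c(m+r)K^2\|x-x^*\|^2 .$$
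Hence $L$ is $(\sqrt\varepsilon+\eta)$-calm at $x^*$ for every $\eta>0$, and Lemma 2.3 gives (1.2). □

**Proposition 3.1.** *Statement* (D)*, including* (1.3)*, holds under any one of the following additional assumptions.*

*i) For some $c>0$, the point $x_0$ is an ε-minimum of $f+cQ$ over $X$.*

*ii) For some $\tau>0$, we have $f(x_0)\le\inf_{S_\tau}f+\varepsilon$.*

*iii) We have $f(x_0)<\inf_Sf+\varepsilon$, the space $X$ is reflexive, and $f,g_i,|h_j|$ are weakly sequentially lower semicontinuous. In finite dimensions only the strict inequality needs to be assumed.*

*Proof.* i) The assumption persists when $c$ increases, so we may use this $c$ in the preceding proof. Then (3.1) gives $\sqrt\varepsilon\,\|x^*-x_0\|\le\varepsilon$.

ii) We may decrease τ so that $\tau\le\varepsilon$. Since $x^*\in S_\tau$, the right-hand side of (1.4) is at most ε.

iii) Apply Theorem 3.2 with $\tau=\varepsilon/k$ to obtain points $x_k^*$. They are bounded by (1.4), so a subsequence converges weakly. The limit lies in $S$ by lower semicontinuity of $g_i$ and $|h_j|$. Along this subsequence,
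$$\liminf_k f(x^*_k)\ge\inf_Sf>f(x_0)-\varepsilon .$$
Thus (1.4) implies (1.3) for all large $k$ in the subsequence. □

**Remark 3.1.** Assumption i) is what the argument in Dutta (2005) would need in order to obtain (1.3) from Ekeland's principle. It does not follow from ε-minimality over $S$. The weak compactness argument in iii) is familiar from asymptotic KKT conditions; compare Börgens et al. (2020, Proposition 3.3).

## 4 Failure of the Distance Estimate

Both counterexamples have one inequality constraint $g\le0$. One may add the equality constraint $h\equiv0$ without changing anything. The limiting subdifferential of a function that is $C^1$ near a point consists of its derivative alone (see Mordukhovich (2006)). Hence, wherever $f$ and $g$ are $C^1$, the rule (1.2) reads
$$\|f'(x^*)+\lambda g'(x^*)\|\le\sqrt\varepsilon. \tag{4.1}$$

The first example shows that no radius depending only on ε can be used in (1.3). The space $c_0$ is Asplund because its dual $\ell^1$ is separable (see Phelps (1993)).

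**Proposition 4.1.** *Let $\varepsilon,R>0$. There are nonnegative continuous convex quadratic functions $f,g$ on $c_0$ such that $x_0=0$ is an exact minimum of* (MP)*, but* (1.2) *fails for every multiplier at every point of norm at most $R$.*

*Proof.* Write $x=(\xi_1,\xi_2,\dots)$, and put
$$f(x)=(\xi_1-R-\sqrt\varepsilon)^2,\qquad g(x)=\sum_{n\ge1}2^{-n}(\xi_n-\xi_{n+1})^2 .$$
A feasible sequence is constant and tends to zero, so $S=\{0\}$. With $e_n^*$ denoting the coordinate functionals,
$$g'(x)=\sum_{n\ge1}2^{1-n}(\xi_n-\xi_{n+1})(e_n^*-e_{n+1}^*).$$
This series converges absolutely in $\ell^1$, so the coordinates of $g'(x)$ sum to zero. Those of $f'(x)+\lambda g'(x)$ therefore sum to $2(\xi_1-R-\sqrt\varepsilon)$. For $\|x\|\le R$ and any $\lambda\in\mathbb R$, it follows that
$$\|f'(x)+\lambda g'(x)\|_1\ge2\sqrt\varepsilon ,$$
and (4.1) fails. □

**Remark 4.1.** The same constraint shows that the coefficient $\sqrt\varepsilon$ in (1.4) cannot be replaced by any $\kappa'>\sqrt\varepsilon$. Take $\sqrt\varepsilon<\kappa<\kappa'$ and $f(x)=\kappa(1-\xi_1)^+$. Summing coordinates as above shows that (1.2) fails wherever $\xi_1<1$. Any $x^*$ satisfying (1.2) thus has $\|x^*\|\ge1$ and $f(x^*)=0$, so
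$$\kappa'\|x^*-x_0\|>\kappa=f(x_0)-f(x^*).$$

The second example shows that the strict inequality in Proposition 3.1 iii) cannot be dropped, even in finite dimensions.

**Proposition 4.2.** *Statement* (D) *fails in the Euclidean plane with $\varepsilon=1$.*

*Proof.* Let
$$f(t,s)=\max\{-t-s,\,-2\},\qquad g(t,s)=s^2e^{-t}+\big((t-1)^+\big)^2 .$$
The function $f$ is Lipschitz and bounded below, and $g$ is $C^1$. We have $S=(-\infty,1]\times\{0\}$ and $\inf_Sf=-1$, so $x_0=(0,0)$ is a 1-minimum.

Let $(t,s)$ lie in the closed unit disc. Then $t\le1$ and $-t-s>-2$, so $f$ is affine near this point and
$$\nabla f(t,s)+\lambda\nabla g(t,s)=\big(-1-\lambda s^2e^{-t},\ -1+2\lambda se^{-t}\big).$$
Let $\lambda\ge0$. If $\lambda s=0$, this vector is $(-1,-1)$. Otherwise its first coordinate is less than $-1$. In both cases its norm exceeds 1, and (4.1) fails. □
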